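# When Can Mixing Improve the Linear Wavelet Estimator of the Derivatives of a Density?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the linear wavelet estimator of the $d$-th derivative of a bounded, compactly supported density, computed from a strictly stationary sample at resolution $2^j=n^{\theta+o(1)}$, $0<\theta<1$. We ask whether dependence can make its stochastic error asymptotically smaller than under independence. In $L_2$, β-mixing never does, whatever its rate, and strong mixing never gains a power of $n$. When the bivariate densities are bounded in some $L_\nu$, $\nu>1$, the critical strong mixing rate is $1/\ln l$. The independent constant in $L_2$ cannot be beaten if $\alpha(l)=o(1/\ln l)$, and the independent rate in $L_p$, $2\le p<\infty$, cannot be beaten if $\alpha(l)=O(1/\ln l)$. We construct ρ-mixing processes with bounded bivariate densities which show that both conditions are sharp.

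**Keywords:** Mixing sequences; Wavelets; Derivatives of a density; Lower bounds; Variance reduction

## 1. Introduction

Work on density estimation from dependent data mostly seeks conditions under which dependence does no harm. For wavelet estimators and $L_p$-losses this was done by Leblanc [14]. Doosti, Niroumand and Afshari [6] carried that approach over to the derivative estimator of Prakasa Rao [15]. Their bounds involve a quadratic characteristic $\sigma_l^2$, the largest variance of a sum of $l$ consecutive values of a basis function. If $\sigma_l^2\le l\,g(l)$, the sample size $n$ is replaced in the rate by $n/g$. They assume that $g$ is bounded below by a positive constant, so the best possible conclusion is the independent rate.

This assumption raises a question. Can the quadratic characteristic of a mixing process be sublinear, for all the coefficients at once, so that the estimator does *better* than with independent data?

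Viennet [19], Rio [16] and Dedecker and Merlevède [5] obtained upper bounds of the independent order under summability conditions on the dependence coefficients. Bradley [2] recovered the independent limit law for kernel estimators under a summability condition of ρ-mixing type and assumptions on the bivariate laws. Expansions of the error are known for linear processes [7] and for functions of Gaussian processes [4,8]. In the other direction, stratified and quasi-Monte Carlo designs do improve density estimators [1], but they are not stationary mixing sequences.

The closest general tool is Ibragimov's doubling argument [12]. Under ρ-mixing it shows that an unbounded variance of partial sums is linear up to a slowly varying factor, and for Gaussian sequences that factor may tend to zero [9]. The argument needs a bound on correlations, which α- and β-mixing do not provide. We know of no earlier lower bound for the estimator that covers all β-mixing or all strongly mixing sequences, and of no mixing example with an improved rate.

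We prove such lower bounds, in probability, and construct such examples. Section 2 fixes the setting. Section 3 contains the lower bounds. In Section 4 we show that their logarithmic assumptions are sharp.

## 2. Preliminaries

Let $\{X_i,\ i\in\mathbf Z\}$ be strictly stationary, with a bounded and compactly supported marginal density $f$. Fix an integer $d\ge0$. Let $\phi\in C^{d+1}$ be a compactly supported scaling function of an orthonormal multiresolution analysis. Put $\phi_{j,k}(x)=2^{j/2}\phi(2^jx-k)$, and let $P_j$ be the projection on the span of these functions. The estimator of [6,15] is

$$\hat f^{(d)}_{n,j}=\sum_{k\in K_j}\hat a_{j,k}\phi_{j,k},\qquad \hat a_{j,k}=\frac{(-1)^d}{n}\sum_{i=1}^n\phi_{j,k}^{(d)}(X_i),$$

where $K_j$ consists of the $O(2^j)$ indices for which the supports of $\phi_{j,k}$ and $f$ meet. Write $Z_{n,j}=\hat f^{(d)}_{n,j}-\mathbf E\hat f^{(d)}_{n,j}$. If $f^{(d)}\in L_2$, then

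$$\|\hat f^{(d)}_{n,j}-f^{(d)}\|_2^2=\|f^{(d)}-P_jf^{(d)}\|_2^2+\|Z_{n,j}\|_2^2,\tag{2.1}$$

and dependence affects only the last term. Unless stated otherwise, $j=j_n$ satisfies

$$j/\log_2n\to\theta\in(0,1).\tag{2.2}$$

Constants $C$ do not depend on $n$, $j$ or $k$.

In the Euclidean space $\mathbf R^{K_j}$, with norm $|\cdot|$, set

$$v(x)=\big(\phi^{(d)}(2^jx-k)\big)_k,\qquad \mu=\mathbf Ev(X_1),\qquad S_m=\sum_{i=1}^m(v(X_i)-\mu).$$

Let $\kappa=\int(\phi^{(d)})^2$. There are constants $B,D$ such that $|v|\le B$, and $\langle v(x),v(y)\rangle=0$ when $|x-y|>D2^{-j}$. Moreover,

$$\mathbf E\langle v(X_1),u\rangle^2\le C2^{-j}|u|^2,\qquad |\mu|^2\le C2^{-j},\qquad \mathbf E|v(X_1)|^2\to\kappa.\tag{2.3}$$

The first bound holds because $f$ is bounded and $v(x)$ has boundedly many nonzero coordinates. The second follows by taking $u=\mu$. The limit holds because, on the support of $f$, $|v(x)|^2$ is a bounded periodic function of $2^jx$ with mean $\kappa$.

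Define

$$V_n=\frac{\kappa\,2^{j(2d+1)}}{n},\qquad Q_n=\frac{\|Z_{n,j}\|_2^2}{V_n}=\frac{|S_n|^2}{\kappa n}.$$

For independent observations, (2.3) gives $\mathbf EQ_n\to1$. Thus $Q_n$ measures the error against the independent benchmark. The quadratic characteristic, normalized for the $d$-th derivative, is $\sigma_l^2=2^j\max_k\mathbf ES_{l,k}^2$, where $S_{l,k}$ is the $k$-th coordinate of $S_l$. Note that $\mathbf EQ_n\le C\sigma_n^2/n$.

We use three coefficients of dependence between $\sigma(X_i,i\le0)$ and $\sigma(X_i,i\ge l)$:

1. $\alpha(l)$, the supremum of $|\mathbf P(A\cap A')-\mathbf P(A)\mathbf P(A')|$;
2. $\beta(l)$, the total variation distance between the joint law and the product law;
3. $\rho(l)$, the maximal correlation.

One has $\alpha\le\beta$ and $\alpha\le\rho$, and uniformly strong mixing implies β-mixing [3]. Some statements use the condition on bivariate densities from Theorem 4.2 of [6], here with any $1<\nu\le\infty$:

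**(J$_\nu$)** The pairs $(X_0,X_l)$, $l\ge1$, have densities $f_{0,l}$ with $\sup_l\|f_{0,l}\|_\nu<\infty$.

We shall need four known facts.

**(F1)** If complex variables $\xi,\xi'$ are bounded by 1 and measurable with respect to the two σ-fields above, then $|\mathbf E\xi\xi'-\mathbf E\xi\,\mathbf E\xi'|\le16\alpha(l)$ (see [3]).

**(F2)** The maximal correlation of two jointly Gaussian vectors equals the largest correlation of their linear functions [13].

**(F3)** (Shao [18].) Let $(\Xi_i)$ be stationary and ρ-mixing, and let $q\ge2$. There is $K$, depending only on $q$ and $\rho(\cdot)$, such that all centered variables $\xi_i=H(\Xi_i)$ satisfy

$$\mathbf E\Big|\sum_{i\le n}\xi_i\Big|^q\le K\exp\Big(K\sum_{0\le i\le\log_2n}\rho(2^i)^{2/q}\Big)\big(n^{q/2}\|\xi_1\|_2^q+n\|\xi_1\|_q^q\big).$$

The exponential factor is $n^{o(1)}$.

**(F4)** By the inequalities of Burkholder and Minkowski, martingale differences satisfy $\|\sum D_r\|_q^2\le C_q\sum\|D_r\|_q^2$ for $q\ge2$, with $C_2=1$.

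## 3. Main Results

We begin with the lemma on which both lower bounds rest. It says that independent vectors become nearly orthogonal once a few directions are discarded. For vectors $u,u'$ let

$$\gamma(u,u')=\frac{|\langle u,u'\rangle|}{(1+|u|^2)^{1/2}(1+|u'|^2)^{1/2}}\in[0,1].$$

Then

$$2|\langle u,u'\rangle|\le\gamma(u,u')\,(2+|u|^2+|u'|^2).\tag{3.1}$$

**Lemma 3.1.** *Let $U,U'$ be independent, identically distributed vectors with $|U|\le B_0$. For every integer $R\ge1$ there is a nonrandom orthogonal projection $\Pi$ such that $\dim\ker\Pi\le R$ and*

$$\mathbf E\gamma(\Pi U,\Pi U')^2\le R^{-1}\ln(1+B_0^2).$$

**Proof.** We use an energy decrement argument. Put $H(\Pi)=\mathbf E\ln(1+|\Pi U|^2)$. Given $\Pi$, choose $u'$ with $\mathbf E\gamma(\Pi U,\Pi u')^2\ge\mathbf E\gamma(\Pi U,\Pi U')^2$. Let the kernel of $\Pi'$ be spanned by $\ker\Pi$ and $u'$. By Pythagoras' theorem,

$$1+|\Pi'U|^2\le(1+|\Pi U|^2)\big(1-\gamma(\Pi U,\Pi u')^2\big).$$

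Hence $H(\Pi')\le H(\Pi)-\mathbf E\gamma(\Pi U,\Pi U')^2$. Repeat this $R$ times, starting from the identity. Since $0\le H\le\ln(1+B_0^2)$, one of the decrements is at most $R^{-1}\ln(1+B_0^2)$. ∎

**Theorem 3.1.** *In the setting of Section 2, suppose that $\beta(l)\to0$. Then*

$$\mathbf P(Q_n<1-\varepsilon)\to0\quad\text{for every }\varepsilon>0.\tag{3.2}$$

**Theorem 3.2.** *In the setting of Section 2, suppose that $\alpha(l)\to0$.*

*(i) There are integers $l_n\to\infty$ such that, for every $\varepsilon>0$,*

$$\mathbf P\big(Q_n<(1-\varepsilon)\,n^{-120\,\alpha(l_n)}\big)\to0.$$

*(ii) Under* (J$_\nu$) *one may take $l_n=\lceil n^b\rceil$, where $b=\theta(1-1/\nu)/20$. In that case (3.2) holds if $\alpha(l)=o(1/\ln l)$, and $\mathbf P(Q_n<c)\to0$ for some $c>0$ if $\alpha(l)=O(1/\ln l)$.*

*(iii) If $\sum_l\alpha(l)/l<\infty$, then (3.2) holds without* (J$_\nu$).

**Remark.** These bounds in probability imply the corresponding bounds for $\mathbf EQ_n$. The functions $Z_{n,j}$ are supported in a fixed compact set, so $\|Z_{n,j}\|_2\le C\|Z_{n,j}\|_p$ for $p\ge2$. The bounds therefore pass, up to a constant, to all these losses. No upper bound on $\sigma_l^2$ is assumed.

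Call a nonrandom orthogonal projection $\Pi$ *admissible* if $\dim\ker\Pi\le2^{j/2}$. Put $\Gamma(m,m')=\mathbf E\gamma(\Pi S_m,\Pi S'_{m'})$, where $S'$ is an independent copy of $S$. Apply Lemma 3.1 to a mixture of the laws of the $S_m$. It shows that for every probability $\pi$ on $\{1,\dots,n\}$ there is an admissible $\Pi$ with

$$\sum_{m,m'}\pi(m)\pi(m')\Gamma(m,m')\le C(\ln n)^{1/2}2^{-j/4}.\tag{3.3}$$

Both proofs start from short blocks, in which no cancellation occurs.

**Lemma 3.2.** *Let $\alpha(l)\to0$. There are numbers $\lambda_n\to\infty$, $\lambda_n\le2^{j/4}$, with the following property. If $L=L_n\to\infty$, $L\le\lambda_n$, and $\Pi=\Pi_n$ is admissible, then*

$$\mathbf P\big(|\Pi S_L|^2<(1-\varepsilon)\kappa L\big)\to0\quad\text{for every }\varepsilon>0.$$

*Under* (J$_\nu$) *one may take $\lambda_n=2^{j(1-1/\nu)/4}$.*

**Proof.** Consider the event that $0<|X_i-X_{i'}|\le D2^{-j}$ for some $i,i'\le\lambda$. For fixed $\lambda$ its probability tends to zero, so the same is true for some slowly growing $\lambda_n$. Under (J$_\nu$), Hölder's inequality bounds the probability by $C\lambda^22^{-j(1-1/\nu)}$, which justifies the stated choice.

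Off this event all the products $\langle v(X_i),v(X_{i'})\rangle$, $i,i'\le L$, are nonnegative. Hence

$$\Big|\sum_{i\le L}v(X_i)\Big|^2\ge\sum_{i\le L}|v(X_i)|^2=\kappa L(1+o_P(1)).$$

The last step uses (2.3) and the fact that the last sum has variance $o(L^2)$, by (F1). Centering and projecting are negligible, since (2.3) gives $|L\mu|^2\le C$ and $\mathbf E|S_L-\Pi S_L|^2\le CL^22^{j/2}2^{-j}\le C$. ∎

**Proof of Theorem 3.1.** Let $L=\lfloor\lambda_n\rfloor$, $N=\lfloor n/L\rfloor$ and $g=\lceil L^{1/4}\rceil$. Since $|S_n-S_{NL}|=o(\sqrt n)$, it suffices to treat $S_{NL}$. Choose $\Pi$ by (3.3), with $\pi(uL)$ proportional to $1/u$ for $1\le u\le N$. Writing $\Gamma_{u,u'}=\Gamma(uL,u'L)$, we get

$$\zeta_n:=\sum_{u,u'\le N}\frac{\Gamma_{u,u'}}{uu'}\to0.$$

Put $T(y,z)=\Pi(S_{zL}-S_{yL})$ and, for $m\ge2$,

$$\Delta_m(w,w')=\frac{2|\langle w,w'\rangle|}{|w|^2+|w'|^2+Lm}.$$

By (3.1), $\Delta_m\le\gamma\le1$. Also $\Delta_m$ is Lipschitz in $w'$ with constant $4(Lm)^{-1/2}$. For $y<x<z$ write $\Delta(y,x,z)=\Delta_{z-y}(T(y,x),T(x,z))$.

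*Step 1: three lengths.* Let $\chi(M)=N^{-1}\sum_{u+u'=M}\Gamma_{u,u'}$. Choose positive integers with $M_1+M_2+M_3=N$ uniformly at random. Each value of $M_i$ has probability at most $C/N$. Each value of a pair $(M_i,M_{i'})$, $i\ne i'$, has probability at most $C/N^2$. So $\chi(M_i)$ and $\Gamma_{M_i,M_{i'}}$ have means at most $C\zeta_n$, and we can fix a choice with

$$\chi(M_i)\to0,\qquad\Gamma_{M_i,M_{i'}}\to0\quad(i\ne i').\tag{3.4}$$

In Steps 2 and 3, $M$ is any one of these three lengths.

*Step 2: most points separate past and future at all scales.* For integers $0\le y<z\le M$, let $\iota=\iota(y,z)$ be the number of the points $y,z$ lying outside $\{0,M\}$. For $0<x<M$ put

$$W(x)=\sum_{y,z:\ 0\le y<x<z\le M}(z-y)^{-\iota}\,\Delta(y,x,z).$$

Replace each $T(x,z)$ by the delayed sum $\Pi(S_{zL+g}-S_{xL+g})$. This moves it by at most $4Bg$, so $W(x)$ changes by at most

$$CgL^{-1/2}\sum_{y,z}(z-y)^{-\iota-1/2}\le CL^{-1/4}.$$

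Next replace the observations after time $xL+g$ by an independent copy, and call the result $W^*(x)$. This changes the law by at most $\beta(g)$ in total variation. The cost is paid once for all pairs $(y,z)$ together. Counting triples with $x-y=u$ and $z-x=u'$ gives

$$\sum_x\mathbf EW^*(x)\le\sum_{u+u'\le N}\Gamma_{u,u'}\Big(\frac N{(u+u')^2}+\frac2{u+u'}\Big)+N\chi(M)\le3N\zeta_n+N\chi(M)=o(N).$$

By Markov's inequality, for each $\omega>0$,

$$\#\{x:W(x)>\omega\}=o_P(N).\tag{3.5}$$

*Step 3: splitting at such points.* Fix $\varepsilon\in(0,1)$, and set

$$A=(1-\varepsilon)\kappa L,\qquad \mathcal G=\{0,M\}\cup\{x:W(x)\le\varepsilon^4\}.$$

Call $[x-1,x]$ *good* if its endpoints lie in $\mathcal G$ and $|T(x-1,x)|^2\ge A$. By (3.5) and Lemma 3.2, the number $M_{\rm good}$ of good intervals is $M-o_P(N)$.

Let $\mathcal E(y,z)=\min\{|T(y,z)|^2,A(z-y)\}$. We have $|w+w'|^2\ge(1-\Delta_m)(|w|^2+|w'|^2)-\Delta_mLm$, and therefore

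$$\mathcal E(y,z)\ge\mathcal E(y,x)+\mathcal E(x,z)-(A+L)(z-y)\Delta(y,x,z).\tag{3.6}$$

Now fix the sample, and order $\mathcal G\setminus\{0,M\}$ uniformly at random, as for a randomized search tree [17]. Starting from $[0,M]$, split each interval at its first interior point in this order. If $[y,z]$ has $r-1$ interior points in $\mathcal G$, call it *thin* when $r<\varepsilon(z-y)$. We stop splitting an interval when it is thin or when $r=1$.

The thin terminal intervals contain at most $\varepsilon M$ good intervals in total. Every other good interval is itself terminal. Summing (3.6) yields

$$\mathcal E(0,M)\ge A(M_{\rm good}-\varepsilon M)-(A+L)\sum_{\rm splits}(z-y)\Delta(y,x,z).$$

For $[y,z]$ to be split at $x$, it must not be thin. Also, its $\iota$ endpoints outside $\{0,M\}$ must precede all its interior points, and $x$ must come first among the latter. The probability of this split is thus at most

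$$\frac{\iota!\,(r-2)!}{(r-1+\iota)!}\le3r^{-1-\iota}\le3\varepsilon^{-3}(z-y)^{-1-\iota}.$$

Averaged over the order, the sum over splits is at most $3\varepsilon^{-3}\sum_{x\in\mathcal G\setminus\{0,M\}}W(x)\le3\varepsilon N$. Since $\varepsilon$ is arbitrary,

$$|T(0,M)|^2\ge\kappa LM-o_P(n).\tag{3.7}$$

*Step 4: conclusion.* Write $\Pi S_{NL}=T_1+T_2+T_3$, using consecutive blocks of lengths $M_iL$. By stationarity, each $T_i$ satisfies (3.7) with $M=M_i$. Delaying and decoupling as in Step 2, and using (3.4), we get for $i<i'$

$$\mathbf E\Delta_N(T_i,T_{i'})\le CL^{-1/4}+\beta(g)+\Gamma_{M_i,M_{i'}}\to0.$$

Consequently $|S_{NL}|^2\ge(1-o_P(1))\sum_i|T_i|^2-o_P(n)\ge\kappa n-o_P(n)$. ∎

**Proof of Theorem 3.2.** We adapt the doubling argument of [12] to a bounded functional. Let $K$ be the least integer with $n2^{-K}\le\lambda_n$. For $0\le k\le K$ put $L_k=\lfloor n2^{k-K}\rfloor$ and $g_k=\lceil L_k^{1/4}\rceil$. Then $L_0\to\infty$, $2^KL_0\sim n$, $L_k-2L_{k-1}\in\{0,1\}$, and $K\le\log_2n$ for large $n$.

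Choose $\Pi$ by (3.3), with $\pi$ uniform on the $L_k$. Then $\sum_k\Gamma(L_k,L_k)\to0$. Define

$$\Phi_k(t)=\mathbf E\exp(-t|\Pi S_{L_k}|^2).$$

We claim that for $1\le k\le K$ and $0<t\le L_k^{-2/3}$,

$$\Phi_k(t)\le\Phi_{k-1}(t)^2+\epsilon_k,\qquad\epsilon_k=16\alpha(g_k)+CL_k^{-1/12}+C\Gamma(L_{k-1},L_{k-1}).\tag{3.8}$$

Let $m=L_{k-1}$, $U=\Pi S_m$ and $U'=\Pi(S_{2m+g_k}-S_{m+g_k})$. The map $u\mapsto e^{-t|u|^2}$ is $\sqrt t$-Lipschitz. So replacing $\Pi S_{L_k}$ by $U+U'$ costs at most $Cg_k\sqrt t\le CL_k^{-1/12}$.

Next, $e^{-t|U+U'|^2}$ is the average of $e^{i\sqrt{2t}\langle G,U\rangle}e^{i\sqrt{2t}\langle G,U'\rangle}$ over a standard Gaussian vector $G$. By (F1), making $U'$ independent of $U$ costs at most $16\alpha(g_k)$.

Finally, put $x=t(|U|^2+|U'|^2)$ and $\gamma=\gamma(U,U')$. By (3.1),

$$e^{-t|U+U'|^2}\le\min\{1,e^{-x+\gamma(x+2)}\}\le e^{-x}+C\gamma.$$

The last inequality is trivial for $\gamma>1/2$. For $\gamma\le1/2$ the excess over $e^{-x}$ is at most $\gamma(x+2)e^{1-x/2}$. Taking expectations proves (3.8). Observe that $\max_k\epsilon_k\to0$ and $\sum_k\epsilon_k=16\sum_k\alpha(g_k)+o(1)$.

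By Lemma 3.2 there is $t_0\sim1/(\kappa L_0)$ with $\Phi_0(t_0)\le e^{-1}$. Set $t_k=t_{k-1}(1+5\epsilon_k)/2$. For large $n$ we have $1+5\epsilon_k\le2^{1/4}$. Hence $t_k\le CL_k^{-3/4}$, and (3.8) applies at $t_k$. By Jensen's inequality and induction,

$$\Phi_k(t_k)\le\Phi_{k-1}(t_{k-1})^{2t_k/t_{k-1}}+\epsilon_k\le e^{-1-5\epsilon_k}+\epsilon_k\le e^{-1}.$$

Fix an integer $i$ and let $t=t_{K-i}$. For $K-i\le k\le K$ we have $t\le2^it_k$, so for large $n$ we may apply (3.8) $i$ times at this $t$. This gives $\Phi_K(t)\le\exp(-2^i)+o(1)$. By Markov's inequality,

$$\mathbf P\big(t_K|\Pi S_n|^2\le1-\varepsilon\big)\le\exp(-\varepsilon2^i)+o(1).$$

As $i$ is arbitrary, the probability tends to zero. Furthermore,

$$\frac1{t_K}\ge(1-o(1))\,\kappa n\,\exp\Big(-80\sum_{k=1}^K\alpha(g_k)\Big).$$

The sum is at most $\alpha(g_0)\log_2n$, and $80/\ln2<120$. This proves (i) with $l_n=g_0$. Under (J$_\nu$) we have $g_0=n^{\theta(1-1/\nu)/16+o(1)}$, which proves (ii). Since $g_k\ge2^{k/4}L_0^{1/4}$, the sum is also at most four times a tail of $\sum_i\alpha(2^i)$ whose starting index tends to infinity. This proves (iii). ∎

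## 4. Discussion of the Theorems' Assumptions

We now show that a factor of the form appearing in Theorem 3.2 does occur. Let $F$ be the distribution function of $f$ and $F^{-1}$ its quantile function.

**Theorem 4.1.** *Let $\theta\in(0,1)$. Let $a(l)\in(0,1]$ be nonincreasing, with $a(l)\to0$ and $\inf_l l\,a(l)>0$. There is a strictly stationary sequence $(U_i)$ of uniform variables, depending only on $\theta$ and $a$, such that for every bounded, compactly supported density $f$ the process $X_i=F^{-1}(U_i)$ satisfies:*

*(i) $\alpha(l)\le\rho(l)\le a(l)$ for all $l\ge1$;*

*(ii) $f_{0,l}(x,y)\le2f(x)f(y)$ for all $l\ge1$;*

*(iii) for all $d,\phi,j$ as in Section 2 and all $2\le p<\infty$,*

$$\mathbf EQ_n\le(1+o(1))\,n^{-c\,a(n)},\qquad\mathbf E\|Z_{n,j}\|_p^2\le CV_n\,n^{-c\,a(n)},\qquad\sigma_n^2\le Cn^{1-c\,a(n)},$$

*where $c>0$ depends only on $\theta$.*

**Comment.** If $a(l)\sim a_0/\ln l$, then $\limsup\mathbf EQ_n\le e^{-ca_0}<1$, however small $a_0>0$ is. If $a(l)\ln l\to\infty$, then $\mathbf EQ_n\to0$. Thus both conditions in Theorem 3.2(ii) are sharp, and β-mixing cannot be replaced by ρ-mixing in Theorem 3.1. Every prescribed gain of size $n^{-o(1)}$ is achieved by some choice of $a$. When $a(l)\le Ca(l^2)$, the exponents in Theorems 3.2(ii) and 4.1 agree up to a constant factor.

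The construction uses fractional Gaussian noise with Hurst index $1/2-\delta$, where $0<\delta\le1/4$. We call it $\delta$-noise. It is the centered stationary Gaussian sequence $(\xi_t)$ with $\operatorname{Var}(\xi_1+\dots+\xi_N)=N^{1-2\delta}$. The next lemma is an instance of the classical argument of Helson and Szegő [10].

**Lemma 4.1.** *For $\delta$-noise, the correlation between finite sums $\sum_{s\le0}u_s\xi_s$ and $\sum_{t\ge1}w_t\xi_t$ is at most $\sin\pi\delta$ in absolute value.*

**Proof.** The spectral representation is $\mathbf E\xi_s\xi_t=\int_{\mathbf R}e^{i(t-s)x}H(x)|x|^{2\delta}dx$, where $H(x)$ is a positive multiple of $(1-\cos x)/x^2$. Put $u(x)=\sum u_se^{-isx}$ and $w(x)=\sum w_te^{itx}$. The covariance of the two sums is $\int uwH|x|^{2\delta}dx$.

The function $uwH$ is entire and is $O(|x|^{-2})$ in the closed upper half-plane. Cauchy's theorem, applied to $uwH\cdot(-ix)^{2\delta}$, gives

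$$\int uwH|x|^{2\delta}e^{-i\pi\delta\operatorname{sgn}x}dx=0.$$

We may therefore insert the factor $1-\cos(\pi\delta)e^{-i\pi\delta\operatorname{sgn}x}$ in the covariance integral. Its modulus is $\sin\pi\delta$, and the Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Theorem 4.1.** Each $U_i$ will be the endpoint of a Gaussian walk on the circle $\mathbf T=\mathbf R/\mathbf Z$. Walks that pass through the same small arc receive negatively correlated steps. Balancing the successive departures from a site is the idea behind rotor walks [11]; here the balancing is random and weak.

*Construction.* Let $\eta=\min(\theta,1-\theta)/10$ and $\tau_r=(r+1)^{-2/\eta}$ for $r\ge0$. For $r\ge1$ put

$$h_r^2=\tau_{r-1}-\tau_r\asymp r^{-2/\eta-1},\qquad m_r=\lceil1/h_r\rceil,\qquad T_r=r^2m_r,$$

$$\delta_r=\delta_0\min\Big\{1,\ \inf_{l\ge1}a(l)e^{l/T_r}\Big\}>0.$$

The constant $\delta_0=\delta_0(\theta)\le1/(2\pi)$ is fixed in the proof of (ii).

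Let $Y_i^0$, $i\in\mathbf Z$, be independent and uniform on $\mathbf T$. Independently, for each layer $r\ge1$, cut each edge $(i,i+1)$ of $\mathbf Z$ with probability $1/T_r$, all cuts being independent. The cuts of layer $r$ divide time into finite *segments*. Let $\mathcal F_0$ be generated by $Y^0$ and all the cuts.

To build layer $r$, divide $\mathbf T$ into $m_r$ equal arcs. Put two times in the same *class* if they lie in the same segment of layer $r$ and their positions $Y^{r-1}$ lie in the same arc. Conditionally on $\mathcal F_{r-1}$, give each class an independent $\delta_r$-noise, read in increasing order of time. Let $G_i^r$ be the value received by time $i$, and set

$$Y_i^r=Y_i^{r-1}+h_rG_i^r\pmod1,\qquad\mathcal F_r=\mathcal F_{r-1}\vee\sigma(G^r).$$

For fixed $i$, the variable $G_i^r$ is standard normal given $\mathcal F_{r-1}$. So the coordinates of $\Xi_i=(Y_i^0,G_i^1,G_i^2,\dots)$ are independent. Each $Y_i^r$ is uniform, and so is the almost sure limit $U_i=\lim_rY_i^r$, which we regard as a point of $[0,1)$. The sequence $(\Xi_i)$ is strictly stationary.

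*Proof of (i).* We bound the coefficient $\rho(l)$ of $(\Xi_i)$. Let $I\subset(-\infty,0]$ and $I'\subset[l,\infty)$ be finite intervals of times. Let $H$ and $H'$ be bounded functions of finitely many layers of $(\Xi_i)_{i\in I}$ and $(\Xi_i)_{i\in I'}$. By density it suffices to treat these. Put $H_r=\mathbf E(H\mid\mathcal F_r)$ and $u_r^2=\operatorname{Var}(H_r\mid\mathcal F_{r-1})$, and define $H'_r,u'_r$ likewise.

Since $\delta_r$-noise is stationary, the conditional law of $(G_i^r)_{i\in I}$ given $\mathcal F_{r-1}$ depends only on $(Y_i^{r-1})_{i\in I}$ and the cuts inside $I$. By backward induction, $H_r$ and $u_{r+1}$ depend only on the layers up to $r$ at times in $I$ and on the cuts inside $I$. The same holds for $I'$. In particular, $H_0$ and $H'_0$ are independent.

Let $E_r$ be the event that layer $r$ has no cut between times $0$ and $l$. The lower layers do not use these cuts, so $E_r$ is independent of $(u_r,u'_r)$. Given $\mathcal F_{r-1}$, the vectors $(G_i^r)_{i\in I}$ and $(G_i^r)_{i\in I'}$ are independent off $E_r$. On $E_r$ their maximal correlation is at most $\pi\delta_r$, by Lemma 4.1, the independence of the classes, and (F2). Therefore

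$$|\operatorname{Cov}(H,H')|=\Big|\sum_{r\ge1}\mathbf E\operatorname{Cov}(H_r,H'_r\mid\mathcal F_{r-1})\Big|\le\sum_{r\ge1}\pi\delta_re^{-l/T_r}\,\mathbf Eu_ru'_r.$$

Now $\pi\delta_re^{-l/T_r}\le a(l)$ and $\sum_r\mathbf Eu_r^2\le\operatorname{Var}H$. The Cauchy–Schwarz inequality gives (i).

*Proof of (ii).* We show by induction that $\mathbf Y^r=(Y_0^r,Y_l^r)$ has a density bounded by 2 on $\mathbf T^2$. For $r=0$ the density is 1. Let $H\ge0$ be continuous on $\mathbf T^2$. For $q\le r$ let $H_q$ be its convolution with $N(0,(\tau_q-\tau_r)I_2)$. Then

$$\mathbf EH(\mathbf Y^r)=\int H+\sum_{q=1}^r\mathbf E\big[H_q(\mathbf Y^q)-H_{q-1}(\mathbf Y^{q-1})\big].$$

Given $\mathcal F_{q-1}$, the correlation $\varrho$ of $G_0^q$ and $G_l^q$ satisfies $|\varrho|\le\pi\delta_0\le1/2$. It vanishes unless $\mathbf Y^{q-1}$ lies in the strip $\{\operatorname{dist}(x,y)\le h_q\}$.

Put $t=\tau_{q-1}-\tau_r\in[h_q^2,1]$. Conditionally, the $q$-th term compares the convolutions of $H$ with two normal densities, both with variances $t$, and with covariances $\varrho h_q^2$ and $0$. Differentiating in the covariance shows that these densities differ by at most $C\delta_0h_q^2/t$ times the density of $N(0,2tI_2)$. The convolution of the latter with the indicator of the strip is at most $Ch_q/\sqrt t$. By the induction hypothesis, the $q$-th term is at most $C\delta_0h_q^3t^{-3/2}\int H$.

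Since $t=\sum_{i=q}^rh_i^2\ge C^{-1}h_q^2\min(r-q+1,q)$, these terms add up to at most $C\delta_0\int H$, with $C$ depending only on $\theta$. Choosing $\delta_0\le1/C$ closes the induction. The bound passes to the limit $(U_0,U_l)$, and (ii) follows.

*Proof of (iii).* Fix $k\in K_j$; all estimates below are uniform in $k$. Regard $w(u)=\phi^{(d)}(2^jF^{-1}(u)-k)$ as a function on $\mathbf T$. Its supremum and total variation are at most $C$, and it vanishes off an arc of length $C2^{-j}$. Hence

$$\|w\|_2^2\le C2^{-j},\qquad|\hat w(m)|\le C\min(2^{-j},|m|^{-1}),\tag{4.1}$$

where $\hat w(m)$ are its Fourier coefficients. Let $w_\tau$ be the convolution of $w$ with $N(0,\tau)$. Define

$$\mathcal R=\{r:n^{\theta-\eta}\le r^{1/\eta}\le n^{\theta+\eta}\},\qquad\eta'=\eta(\theta-\eta)<\eta.$$

For large $n$ and $r\in\mathcal R$,

$$n^{\eta'}\le r\le n^\eta,\qquad m_r\le T_r\le n^{1-6\eta},\qquad\delta_r\ge\delta_0a(n).\tag{4.2}$$

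For the last bound, use $a(l)\ge a(n)$ when $l\le n$, and $a(l)e^{l/T_r}\ge a(l)\exp(l^{6\eta})\ge1$ when $l>n$.

For an arc $A$ of layer $r$, let $c_{r,A}$ be $h_r$ times the mean of $w'_{\tau_{r-1}}$ over $A$. Write

$$w(U_i)-\mathbf Ew(U_i)=M_i+R_i,\qquad M_i=\sum_{r\in\mathcal R}\sum_Ac_{r,A}\mathbf 1\{Y_i^{r-1}\in A\}G_i^r.$$

Gaussian integration by parts gives $\mathbf E[w(U_i)G_i^r\mid Y_i^{r-1}]=h_rw'_{\tau_{r-1}}(Y_i^{r-1})$. Thus $M_i$ is the projection of $w(U_i)$ on the orthogonal family $\mathbf 1\{Y_i^{r-1}\in A\}G_i^r$, and

$$\mathbf EM_1^2=\sum_{r\in\mathcal R}\sum_A\frac{c_{r,A}^2}{m_r}\le\|w\|_2^2,\qquad\mathbf ER_1^2=\operatorname{Var}w(U_1)-\mathbf EM_1^2.\tag{4.3}$$

We first bound the remainder. By Parseval's identity,

$$\operatorname{Var}w(U_1)=\int_0^\infty\|w'_\tau\|_2^2\,d\tau=\int_0^\infty\tau\|w''_\tau\|_2^2\,d\tau.$$

The derivative of $\|w'_\tau\|_2^2$ in $\tau$ is $-\|w''_\tau\|_2^2$, and $\|w''_\tau\|_2$ is nonincreasing. Together with Poincaré's inequality on each arc, this gives, for $\tau\in[\tau_r,\tau_{r-1}]$,

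$$\|w'_\tau\|_2^2-h_r^{-2}\sum_A\frac{c_{r,A}^2}{m_r}\le2h_r^2\|w''_\tau\|_2^2\le\frac Cr\,\tau\|w''_\tau\|_2^2.$$

As $r$ runs over $\mathcal R$, these intervals fill some $[\tau_-,\tau_+]$ with $\sqrt{\tau_\pm}\asymp n^{-\theta\pm\eta}$. By (4.1), the integral of $\|w'_\tau\|_2^2$ outside this range is

$$\sum_{m\ne0}|\hat w(m)|^2\big(1-e^{-4\pi^2m^2\tau_-}+e^{-4\pi^2m^2\tau_+}\big)\le C\sqrt{\tau_-}+\frac{C4^{-j}}{\sqrt{\tau_+}}.$$

Combining these estimates with (2.2) and (4.2), we obtain $\mathbf ER_1^2\le C2^{-j}n^{-\eta'}$.

Also $|c_{r,A}|\le Ch_r/\sqrt{\tau_{r-1}}\le Cr^{-1/2}$, so (F4) gives $\|R_1\|_q\le C\sqrt{\ln n}$ for each fixed $q$. Apply (F3) with $q=\max(p,1/\eta)$. Since $1-\theta-\eta'\ge9\eta$, for large $n$ we get

$$\Big\|\sum_{i\le n}R_i\Big\|_p\le n^{o(1)}\big((n^{1-\eta'}2^{-j})^{1/2}+n^\eta\big)\le(n2^{-j})^{1/2}n^{-\eta'/3}.\tag{4.4}$$

We turn to the main term. Write $\sum_{i\le n}M_i=\sum_{r\in\mathcal R}D_r$, where $D_r$ collects the terms of layer $r$. Given $\mathcal F_{r-1}$, the variable $D_r$ is centered Gaussian. A class with arc $A$ and $N$ members in $[1,n]$ contributes $c_{r,A}^2N^{1-2\delta_r}$ to its variance. Since $N^{1-2\delta_r}\le Nr^{-2\delta_r}+r$,

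$$\operatorname{Var}(D_r\mid\mathcal F_{r-1})\le\sum_Ac_{r,A}^2\big(r^{-2\delta_r}N_A+r\,s_r\big).$$

Here $N_A=\#\{1\le i\le n:Y_i^{r-1}\in A\}$, and $s_r$ is the number of segments meeting $[1,n]$.

By (F3) and (4.2), $\|N_A\|_p\le(1+o(1))n/m_r$, uniformly in $r$ and $A$. As $s_r-1$ is binomial, $\|rs_r\|_p\le Crn/T_r=Cn/(rm_r)$. Put $c=2\eta'\delta_0$. By (4.2), $r^{-2\delta_r}\le n^{-ca(n)}$ and $1/r=o(n^{-ca(n)})$. It follows that

$$\big\|\operatorname{Var}(D_r\mid\mathcal F_{r-1})\big\|_{p/2}\le(1+o(1))\,n^{1-ca(n)}\sum_A\frac{c_{r,A}^2}{m_r}.$$

Conditional normality, (F4), (4.3) and (4.4) now give

$$\|S_{n,k}\|_p\le(C'_p+o(1))\,n^{(1-ca(n))/2}\|w\|_2+(n2^{-j})^{1/2}n^{-\eta'/3},\qquad C'_2=1.\tag{4.5}$$

The sum of $\|w\|_2^2$ over $k\in K_j$ is $\mathbf E|v(X_1)|^2\to\kappa$. Since $a(n)\to0$, (4.5) with $p=2$ gives the bounds on $\mathbf EQ_n$ and $\sigma_n^2$. Finally, the supports of the $\phi_{j,k}$ have bounded overlap, so Jensen's inequality gives

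$$\mathbf E\|Z_{n,j}\|_p^2\le C\,2^{j(1-2/p)}\,\frac{2^{j(2d+1)}}{n^2}\Big(\sum_k\mathbf E|S_{n,k}|^p\Big)^{2/p}\le CV_nn^{-ca(n)}.\qquad∎$$

The same threshold governs the full risk when the level is chosen optimally.

**Corollary 4.1.** *Let $s>d$, and suppose in addition that $f^{(d)}\in L_2$ and $\|f^{(d)}-P_jf^{(d)}\|_2\asymp2^{-j(s-d)}$. Put $\mathcal L_n=\inf_{j\ge0}\mathbf E\|\hat f^{(d)}_{n,j}-f^{(d)}\|_2^2$, and let $\mathcal L_n^0\asymp n^{-2(s-d)/(2s+1)}$ be its value for independent data.*

*(i) If $\beta(l)\to0$, or $\sum\alpha(l)/l<\infty$, or* (J$_\nu$) *holds and $\alpha(l)=o(1/\ln l)$, then $\liminf\mathcal L_n/\mathcal L_n^0\ge1$.*

*(ii) If* (J$_\nu$) *holds and $\alpha(l)=O(1/\ln l)$, then $\liminf\mathcal L_n/\mathcal L_n^0>0$.*

*(iii) For the process of Theorem 4.1 with $\theta=1/(2s+1)$, we have $\limsup\mathcal L_n/\mathcal L_n^0<1$ if $\liminf a(l)\ln l>0$, and $\mathcal L_n/\mathcal L_n^0\to0$ if $a(l)\ln l\to\infty$.*

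**Proof.** For (i) and (ii), take asymptotically optimal levels, and pass to a subsequence along which $j/\log_2n$ converges in $[0,\infty]$. If the limit is in $(0,1)$, apply (2.1) and Theorems 3.1 and 3.2. If it is $0$, the bias alone is of larger order than $\mathcal L_n^0$. If it is at least $1$, use $Z_{n,j'}=P_{j'}Z_{n,j}$ for $j'\le j$, with $j'/\log_2n$ tending to a point of $(1/(2s+1),1)$. Theorem 3.2(i) then shows that the stochastic term is of larger order than $\mathcal L_n^0$.

For (iii), take the level that is optimal for independent data. There the squared bias and $V_n$ are both of order $\mathcal L_n^0$, so Theorem 4.1 gives the first claim. For the second, raise that level by a fixed integer $i$. The stochastic term is still $o(\mathcal L_n^0)$, while the squared bias is at most $C4^{-i(s-d)}\mathcal L_n^0$. Let $i\to\infty$. ∎

**Remark.** The lower bounds concern the linear estimator, not all estimators. We have not determined the best constant in the exponent $c\,a(n)$, nor whether (J$_\nu$) can be dropped from Theorem 3.2(ii).
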